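# Weakly Monotone Learning Must Pay for the Support Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypothesis class on $[k]^n$ is weakly monotone if its optimal value does not decrease when a product distribution is replaced by one that stochastically dominates it. Under the more demanding condition of strong monotonicity, $\tilde O(n/\varepsilon^2)$ samples are known to suffice for learning, whatever the support size $k$. We prove that no learner has such a guarantee under weak monotonicity: at constant accuracy, some classes require $\Omega(n\log k/\log(n\log k))$ samples. An upper bound shows that this is nearly tight. For learners that rely on an approximation oracle, we determine the sample complexity up to a constant factor: it is $\Theta(n\log k/\varepsilon^2)$ for all large $k$.

## 1 Introduction

Most generalisation bounds restrict the complexity of the hypothesis class. Guo, Huang, Tang and Zhang [7] showed that independence of the coordinates of the data can replace such restrictions. If there are $n$ independent coordinates with $k$ values each, then every class can be learned from $O(nk/\varepsilon^2)$ samples. If the class is also *strongly monotone*, then $\tilde O(n/\varepsilon^2)$ samples suffice, and $k$ disappears.

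Strong monotonicity is a property of the optimal hypotheses, and it fails for natural problems [2]. *Weak* monotonicity only asks that better inputs give a better optimal value. It is easier to verify, and it underlies recent work on learning in stochastic optimisation [1]. Guo et al. note that their technique does not work under weak monotonicity. This leaves open whether their bound survives and, if it does not, how the sample complexity grows with $k$.

We answer the first question in the negative and the second up to a factor of $\log\log k$. The model is as follows.

A class $\mathcal H$ is a set of functions $h:[k]^n\to[0,1]$. For a product distribution $D=D_1\times\dots\times D_n$, let $h(D)=\mathbb E_{x\sim D}h(x)$ and $\mathrm{Opt}(D)=\sup_{h\in\mathcal H}h(D)$. We write $h(z,D_{-i})$ for the expectation with coordinate $i$ fixed to $z$. A learner knows $\mathcal H$, receives independent samples from $D$, and outputs some $h\in\mathcal H$. The *sample complexity* at accuracy $\varepsilon$ is the least number of samples with which some learner achieves $h(D)\ge \mathrm{Opt}(D)-\varepsilon$ with probability at least $2/3$, for every product distribution $D$.

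Let $F_P$ denote the cumulative distribution function of $P$. We write $D'\succeq D$ if $F_{D'_i}\le F_{D_i}$ pointwise for every $i$.

**Definition 1.** A class is *weakly monotone* if $D'\succeq D$ implies $\mathrm{Opt}(D')\ge\mathrm{Opt}(D)$. It is *strongly monotone* if $D'\succeq D$ implies $h_D(D')\ge h_D(D)$, where $h_D$ is the optimal hypothesis for $D$.

Our main result, Theorem 8, gives for all $n\ge20$ and $k\ge n^C$ a finite weakly monotone class whose sample complexity at accuracy $1/25$ is
$$\Omega\!\left(\frac{n\log k}{\log(n\log k)}\right).$$
It applies to every learner, regardless of running time. Theorem 12 shows that $O\big(n(\log k+\log^2(2n/\varepsilon))/\varepsilon^2\big)$ samples always suffice. This upper bound extends to approximate optimisation, and Theorem 13 shows that in that setting the term $n\log k/\varepsilon^2$ is optimal up to a constant factor.

Section 2 reviews earlier work. Section 3 constructs the hard class, Section 4 gives the learning algorithm, and Section 5 treats approximation oracles. Section 6 lists what remains open. Throughout, $C$ is a sufficiently large absolute constant.

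## 2 Related work

The closest work is that of Guo et al. [7]. Their results place the worst-case sample complexity of weakly monotone classes between $\tilde\Omega(n/\varepsilon^2)$ and $O(nk/\varepsilon^2)$. Strong monotonicity comes from auction theory [5]. Chen, Huang, Majdi and Yan [2] showed that, among downward-closed single-parameter auctions, it holds only for matroids.

Weak monotonicity has mostly been studied online. Agarwal, Ghuge, Nagarajan and Zhuo [1] obtain approximate regret $\tilde O(n(\sqrt{kT}+k))$ over $T$ rounds with semi-bandit feedback. Zhuo and Nagarajan [15] obtain $\tilde O(\sqrt{nT})$ for strongly monotone problems, and for oracles that return monotone policies. Hu and Ghuge [11] reach this order under a transfer assumption on the oracle. They also give a monotone problem on which their algorithm has linear regret. Harada, Kawase and Sumita [9] drop monotonicity and bound the regret in terms of support sizes and the complexity of continuation values. We know of no earlier lower bound for weakly monotone classes that grows with $k$ and holds for all learners.

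Our lower bounds combine several classical tools: the ranked probability score of Epstein [6], the fact that a random matrix is a two-source extractor [3], the decay of bias when independent values are added modulo $q$, and the covering argument behind the Hardy–Littlewood maximal inequality. The new step is to combine them so that the optimal value is exactly monotone at every product distribution.

Our upper bound uses the shifted distributions of Guo, Huang and Zhang [8]; Lemma 10 is a version of their argument. It also uses the familiar method of updating a model multiplicatively until it passes a test [10, 14]. The entropy budget $n\ln k$ plays the same role as in correlation rounding [13].

## 3 A hard weakly monotone class

Weak monotonicity is a rigid condition on a finite domain, as the following example shows.

**Example 2.** On the infinite domain $\mathbb N$, the indicators of finite sets have $\mathrm{Opt}\equiv1$ and cannot be learned from any bounded number of samples. This has no finite analogue. Suppose that a finite class on $[k]^n$ has $\mathrm{Opt}\equiv v$, and let $h$ be optimal for the uniform distribution. Point masses show that $h\le v$ everywhere. Hence $h\equiv v$, and no samples are needed.

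In our construction, a hypothesis reports a guess of the marginals and is paid by a monotone scoring rule. It also pays a penalty that averages out almost exactly when the guess is accurate. An inaccurate guess can turn the penalty into a bonus, but never by enough to make up for its lower score. The optimum therefore hardly feels the penalty. A learner, however, cannot guess accurately, and we hide the distribution on a set where the penalty is charged.

The penalty is built from a random colouring.

**Lemma 3.** *Let $w$ be sufficiently large, and let $q\ge2$ and $m\ge1$ satisfy $q^m\le w^{1/4}$. A uniformly random map $\mathrm{col}:[w]^2\to\mathbb Z_q$ has each of the following properties with probability at least $1-1/w$.*

*(a) For every nontrivial character $\chi$ of $\mathbb Z_q$, every $\gamma\in[0,1]$, and all $p,p':[w]\to[0,\gamma]$ whose sums are each at most one,*
$$\Big|\sum_{u,v}p(u)p'(v)\chi(\mathrm{col}(u,v))\Big|\le6\sqrt{\gamma\ln w}.$$

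*(b) For all $v_1,\dots,v_m\in[w]$, the set $Z=\{u:\mathrm{col}(u,v_a)=0\text{ for all }a\}$ is nonempty, and every interval $I\subseteq[w]$ satisfies $|Z\cap I|/|Z|\le8\sqrt{|I|/w}$. The same holds with the arguments of $\mathrm{col}$ exchanged.*

*Proof.* (a) Fix $\chi$, an integer $t\ge 1$, and nonempty sets $U,V$ of size at most $t$. By Hoeffding's inequality, the real part of $\sum_{U\times V}\chi(\mathrm{col}(u,v))$ exceeds $3t^{3/2}\sqrt{\ln w}$ in absolute value with probability at most $2w^{-9t/2}$. The same holds for the imaginary part. There are at most $w^{2t}$ pairs $(U,V)$, so the total failure probability is at most $4q\sum_{t\ge1}w^{-5t/2}\le1/w$.

For $\gamma>0$, take $t=\lfloor1/\gamma\rfloor\ge1/(2\gamma)$. Both $p$ and $p'$ are convex combinations of vectors $\mathbf 1_U/t$ with $|U|\le t$. The sum in (a) is therefore at most $3\sqrt{2\ln w/t}\le6\sqrt{\gamma\ln w}$ in absolute value.

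(b) Fix $v_1,\dots,v_m$. The points $u$ belong to $Z$ independently, with a common probability $p\ge w^{-1/4}$. If $|I|\ge\sqrt w$, Chernoff's bound gives $p|I|/2\le|Z\cap I|\le2p|I|$, except with probability $2\exp(-w^{1/4}/8)$. There are at most $2w^{m+2}$ events to consider, and $m\le\log_2w$, so all hold with probability at least $1-1/w$.

Then $|Z\cap I|/|Z|\le4|I|/w$ whenever $|I|\ge\sqrt w$. A shorter nonempty interval is contained in one of length $\lceil\sqrt w\rceil$, so its ratio is at most $8/\sqrt w\le 8\sqrt{|I|/w}$. ∎

**Parameters.** Let $n\ge20$ and $k\ge n^C$. Put
$$b=\lfloor n/2\rfloor,\qquad B=\lfloor b/10\rfloor,\qquad w=\lfloor k/B\rfloor .$$
Ignoring a coordinate and replacing each value $z$ by $\min(z,Bw)$ both preserve weak monotonicity. We may therefore assume that $n=2b$ and $k=Bw$. Set
$$R=2^{14},\qquad \gamma_0=\frac{2R}{\sqrt w},\qquad \Lambda=36b^2B^2\ln w,\qquad \Gamma=96R^2n,$$
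$$\kappa=\frac1{3\Gamma\Lambda^5},\qquad q=\Big\lceil\frac{3\Gamma}{\kappa^4}\Big\rceil,\qquad m=\Big\lfloor\frac{\ln w}{4\ln q}\Big\rfloor .$$
Both $\Lambda$ and $q$ are bounded by fixed polynomials in $n\ln w$, while $w\ge n^{C-1}$ and $\gamma_0^4=O(w^{-2})$. For large $C$ we thus have
$$m\ge1,\qquad m=\Omega\Big(\frac{\log k}{\log(n\log k)}\Big),\qquad 2(\Lambda\gamma_0)^4\le\min\Big\{\frac1q,\frac1{nk}\Big\}.\tag{1}$$
Fix a colouring with both properties of Lemma 3.

Write each $z\in[k]$ as $(u-1)B+j$ with $u\in[w]$ and $j\in[B]$. We call $u=\mathrm{pos}(z)$ its *position* and $j$ its *tag*. Let $\bar D_i$ be the distribution of the position under $D_i$.

**The score.** For a distribution $P$ on $[w]$ and an integer $t$, let $S_P(t)=P(\{u:u\ge t\})$. Define
$$\sigma_P(u)=\frac1w\sum_{t=1}^w\big(2S_P(t)\mathbf 1[u\ge t]-S_P(t)^2\big),\qquad d(P',P)=\frac1w\sum_{t=1}^w\big(S_{P'}(t)-S_P(t)\big)^2 .$$
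The function $\sigma_P$ is nondecreasing and takes values in $[-1,1]$. Moreover,
$$\mathbb E_{u\sim P'}\,\sigma_P(u)=\frac1w\sum_{t=1}^wS_{P'}(t)^2-d(P',P).\tag{2}$$

Let $A(P)$ be the union of all intervals $I\subseteq[w]$ with $P(I)>R\sqrt{|I|/w}$. This is the region where the guess $P$ predicts concentrated mass. The next lemma says that the region is small, and that a large atom outside it lowers the score.

**Lemma 4.** *(a) If $Z$ is a set as in Lemma 3(b), then $|Z\cap A(P)|/|Z|\le16/R$.*

*(b) If $u\notin A(P)$ and $P'(u)=\gamma\ge\gamma_0$, then $d(P',P)\ge\gamma^4/(96R^2)$.*

*Proof.* (a) Take a minimal subfamily of the defining intervals that covers $A(P)$. No point lies in three of them, so $\sum_I\sqrt{|I|/w}\le\sum_IP(I)/R\le2/R$. Now apply Lemma 3(b) to each interval.

(b) Let $G=S_{P'}-S_P$, which vanishes outside $[w]$, and let $y=w\gamma^2/(4R^2)\ge1$. Consider an integer $s\ge0$ with $2s+1\le y$. The interval $I=[u-s,u+s]\cap[w]$ contains $u$, so $P'(I)\ge\gamma$ and $P(I)\le R\sqrt{y/w}=\gamma/2$. Hence $G(u-s)-G(u+s+1)\ge\gamma/2$, which gives
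$$G(u-s)^2+G(u+s+1)^2\ge\gamma^2/8 .$$
There are $\lfloor(y+1)/2\rfloor\ge y/3$ such integers $s$, and they involve distinct arguments of $G$. Thus $d(P',P)\ge y\gamma^2/(24w)=\gamma^4/(96R^2)$. ∎

**The class.** A *guess* is a tuple $Q=(Q_1,\dots,Q_n)$ of distributions on $[w]$ whose probabilities are multiples of $w^{-2}$. Group the coordinates into the pairs $(2l-1,2l)$ for $l\in[b]$.

Given $Q$ and $x\in[k]^n$, call a pair *matched* if its two tags agree. Call it *active* if it is matched and $\mathrm{pos}(x_i)\notin A(Q_i)$ for both of its coordinates $i$. Let $J$ be the set of active pairs, and let $c_l=\mathrm{col}(\mathrm{pos}(x_{2l-1}),\mathrm{pos}(x_{2l}))$. Define
$$g_Q(x)=\mathbf 1[|J|\ge10]\cdot\Big(\mathbf 1\Big[\sum_{l\in J}c_l=0\text{ in }\mathbb Z_q\Big]-\frac1q\Big),$$
$$f_Q(x)=\frac1n\sum_{i=1}^n\Big(\sigma_{Q_i}(\mathrm{pos}(x_i))+\frac{x_i}k\Big)-g_Q(x).$$
Since $-2\le f_Q\le3$, the functions $h_Q=(f_Q+2)/5$ take values in $[0,1]$. Let $\mathcal H^*$ be the finite class of all $h_Q$.

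By (2), there is a quantity $\Phi(D)$, not depending on $Q$, such that
$$f_Q(D)=\Phi(D)-\frac1n\sum_{i=1}^nd(\bar D_i,Q_i)-g_Q(D).\tag{3}$$
We measure the inaccuracy of a guess by the largest atom that it misses:
$$\gamma(D,Q)=\max\{\bar D_i(u):i\in[n],\ u\notin A(Q_i)\},$$
where an empty maximum is zero.

**Lemma 5.** *Let $D$ be a product distribution and $\gamma=\gamma(D,Q)$. Then $|g_Q(D)|\le(\Lambda\gamma)^5$. Also, $|g_Q(z,D_{-i})|\le(\Lambda\gamma)^4$ for all $i\in[n]$ and $z\in[k]$.*

*Proof.* Since $|g_Q|\le1$, we may assume that $\Lambda\gamma\le1$. Expanding in characters gives
$$g_Q=\frac1q\sum_{\chi\ne1}\ \sum_{L\subseteq[b],\,|L|\ge10}\ \prod_{l\in L}\chi(c_l)\mathbf 1[l\text{ active}]\prod_{l\notin L}\mathbf 1[l\text{ inactive}].$$
The pairs are independent, so the expectation of each product factorises. Applying Lemma 3(a) separately for each of the $B$ possible common tags gives
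$$\big|\mathbb E\big[\chi(c_l)\mathbf 1[l\text{ active}]\big]\big|\le\beta:=6B\sqrt{\gamma\ln w}.$$
As $b\beta=\sqrt{\Lambda\gamma}\le1$, we obtain $|g_Q(D)|\le\sum_{r\ge10}(b\beta)^r/r!\le(\Lambda\gamma)^5$.

Now fix coordinate $i$ to $z$, and let $p$ be the resulting probability that its pair is active. This pair contributes a factor of modulus at most $p$ when it belongs to $L$, and the factor $1-p$ otherwise. In both cases $L$ contains at least nine other pairs. Hence $|g_Q(z,D_{-i})|\le\sum_{r\ge9}(b\beta)^r/r!\le(\Lambda\gamma)^4$. ∎

**Proposition 6.** *The class $\mathcal H^*$ is weakly monotone, and $\max_Qf_Q(D)\ge\Phi(D)-1/q$ for every product distribution $D$.*

*Proof.* Define a guess $Q^*$ by rounding each $S_{\bar D_i}(t)$ down to a multiple of $w^{-2}$. Then $d(\bar D_i,Q_i^*)\le w^{-4}\le(\Lambda\gamma_0)^5$. If $u\notin A(Q_i^*)$, then $\bar D_i(u)\le R/\sqrt w+w^{-2}\le\gamma_0$. By (3) and Lemma 5,
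$$\max_Qf_Q(D)\ge f_{Q^*}(D)\ge\Phi(D)-2(\Lambda\gamma_0)^5.\tag{4}$$
Together with (1), this proves the second assertion.

Let $Q$ be an optimal guess for $D$, and let $\gamma=\gamma(D,Q)$. We claim that $\gamma\le\gamma_0$. Otherwise Lemma 4(b), (3) and (4) give
$$\gamma^4/\Gamma\le2(\Lambda\gamma_0)^5-g_Q(D).$$
By Lemma 5 the right-hand side is at most $3(\Lambda\gamma)^5$, so $\gamma\ge\kappa$. Since $g_Q\ge-1/q$ pointwise, the right-hand side is also at most $2/q<\kappa^4/\Gamma$, so $\gamma<\kappa$. This contradiction proves the claim.

The score is nondecreasing. Hence the claim, Lemma 5 and (1) imply that, for all $i$ and all $z<k$,
$$f_Q(z+1,D_{-i})-f_Q(z,D_{-i})\ge\frac1{nk}-2(\Lambda\gamma_0)^4\ge0 .$$
If $D'\succeq D$ differs from $D$ in only one coordinate, it follows that
$$\mathrm{Opt}(D')\ge h_Q(D')\ge h_Q(D)=\mathrm{Opt}(D).$$
For general $D'\succeq D$, change the coordinates one at a time, choosing a new optimal guess at each step. ∎

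**The hard distributions.** A *box* is a pair $(u,v)\in[w]^m\times[w]^m$ such that $\mathrm{col}(u_a,v_{a'})=0$ for all $a,a'\in[m]$. Boxes exist by Lemma 3(b). For each pair $l\in[b]$ and tag $j\in[B]$, independently choose a uniformly random box $(u^{l,j},v^{l,j})$.

These boxes define a product distribution $D$. Each coordinate independently draws a uniform *index* $(j,a)\in[B]\times[m]$. Coordinate $2l-1$ takes tag $j$ and position $u^{l,j}_a$. Coordinate $2l$, using its own index, takes tag $j$ and position $v^{l,j}_a$.

**Proposition 7.** *Suppose that a learner receives $N\le Bm/1000$ samples from $D$ and outputs $h_Q$. Then $h_Q(D)<\mathrm{Opt}(D)-1/25$ with probability at least $2/3$ over the boxes, the samples and the learner's coins.*

*Proof.* Draw a fresh point $x\sim D$. We first show that, for every $i$,
$$\Pr[\mathrm{pos}(x_i)\in A(Q_i)]\le\frac N{Bm}+\frac{16}R\le\frac1{500}.\tag{5}$$
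By symmetry take $i=2l-1$, and let $(j,a)$ be the index of $x_i$. This index occurs in coordinate $i$ of the training sample with probability at most $N/(Bm)$.

Suppose that it does not occur. Condition on all indices, on the learner's coins, and on all box entries other than $u^{l,j}_a$. These determine the training sample, and hence $Q$. The remaining entry is uniform on $\{u:\mathrm{col}(u,v^{l,j}_{a'})=0\text{ for all }a'\}$. Lemma 4(a) now gives (5).

Let $Y$ be the probability, conditional on the boxes and on $Q$, that some pair of $x$ is matched but not active. The tag of the partner of coordinate $i$ is uniform and independent of $(x_i,Q)$. Therefore
$$\mathbb E\,Y\le 2b\cdot\frac1B\cdot\frac1{500}\le0.08,$$
where we used $b\le20B$. By Markov's inequality, $Y\le1/4$ with probability at least $2/3$. Assume this event.

For any choice of boxes, the number of matched pairs is binomial with mean $b/B\ge10$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [12]. Thus at least ten pairs are active with probability at least $1/4$.

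Every matched pair has colour zero. So $g_Q(x)=1-1/q$ when at least ten pairs are active, and $g_Q(x)=0$ otherwise. By (3) and Proposition 6,
$$\max_{Q'}f_{Q'}(D)-f_Q(D)\ge g_Q(D)-\frac1q\ge\frac14\Big(1-\frac1q\Big)-\frac1q>\frac15 .$$
Dividing by five completes the proof. ∎

**Theorem 8.** *For all $n\ge20$ and $k\ge n^C$, there is a finite weakly monotone class on $[k]^n$ whose sample complexity at accuracy $1/25$ is $\Omega\big(n\log k/\log(n\log k)\big)$.*

*Proof.* The class $\mathcal H^*$ is weakly monotone by Proposition 6. By Proposition 7 and averaging, every learner with at most $Bm/1000$ samples fails with probability at least $2/3$ on some fixed $D$. Finally, $B=\Omega(n)$, and $m$ is bounded below in (1). ∎

The same class rules out sublinear regret bounds that are independent of $k$, even with full feedback.

**Corollary 9.** *Suppose that in each of $T$ rounds a learner chooses $h_t\in\mathcal H^*$ and then observes a complete sample. For some product distribution $D$,*
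$$\mathbb E\sum_{t=1}^T\big(\mathrm{Opt}(D)-h_t(D)\big)=\Omega\Big(\min\Big\{T,\frac{n\log k}{\log(n\log k)}\Big\}\Big).$$

*Proof.* Every summand is nonnegative. For random boxes, Proposition 7 shows that each summand with $t-1\le Bm/1000$ has expectation at least $2/75$. Now average over the boxes. ∎

## 4 A learning algorithm

For $\alpha\in(0,1]$, an *$\alpha$-oracle* maps each product distribution $Q$ on $[k]^n$ to some $h\in\mathcal H$ with $h(Q)\ge\alpha\,\mathrm{Opt}(Q)$. The algorithm first finds convex sets of marginals on which $\mathrm{Opt}$ is almost as large as $\mathrm{Opt}(D)$. It then searches these sets for a distribution whose oracle hypothesis also performs well on $D$.

For distributions $P,P'$ on $[k]$, define
$$a_P(z)=\arcsin\sqrt{F_P(z)},\qquad \Delta(P,P')=\max_z|a_P(z)-a_{P'}(z)| .$$
The distance $\Delta$ is the Kolmogorov distance on an angular scale. Its closed balls are convex, since they confine each value of the distribution function to an interval.

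**Lemma 10.** *Let $\mathcal H$ be weakly monotone and $0<\rho\le1/2$. If $\Delta(Q_i,D_i)\le\rho$ for all $i$, then $\mathrm{Opt}(Q)\ge\mathrm{Opt}(D)-2\rho\sqrt{n\ln(2/\rho)}$.*

*Proof.* Let $\Theta$ have density $\sin2\theta$ on $[0,\pi/2]$. Let $\psi_i(\theta)$ be the least $z$ with $a_{Q_i}(z)\ge\theta$, or $k$ if there is none. Then $\psi_i(\Theta)$ has law $Q_i$. Let $Q_i^+$ be the law of $\psi_i(\Theta+\rho)$. For $z<k$,
$$F_{Q_i^+}(z)=\sin^2\big(\max\{a_{Q_i}(z)-\rho,0\}\big)\le F_{D_i}(z).$$
Thus $Q^+\succeq D$, and so $\mathrm{Opt}(Q^+)\ge\mathrm{Opt}(D)$.

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. By data processing and the inequality $(\sqrt s-\sqrt t)^2\le(s-t)^2/(s+t)$,
$$\begin{aligned}H^2(Q_i,Q_i^+)&\le2\sin^2\rho+\int_\rho^{\pi/2}\Big(\sqrt{\sin2\theta}-\sqrt{\sin(2\theta-2\rho)}\Big)^2d\theta\\&\le2\sin^2\rho+\frac{2\sin^2\rho}{\cos\rho}\int_\rho^{\pi/2}\frac{d\theta}{\sin(2\theta-\rho)}\\&=2\sin^2\rho+\frac{2\sin^2\rho}{\cos\rho}\ln\cot\frac\rho2\ \le\ 4\rho^2\ln\frac2\rho .\end{aligned}$$
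The quantity $H^2$ is subadditive over products, and total variation distance is at most $H$. Hence $|h(Q)-h(Q^+)|\le2\rho\sqrt{n\ln(2/\rho)}$ for every $h\in\mathcal H$. ∎

**Lemma 11.** *If $\hat P$ is the empirical distribution of $N$ samples from $P$, then $\Pr[\Delta(\hat P,P)>r]\le2Ne^{-Nr^2}$.*

*Proof.* By Jensen's inequality, the binary relative entropy satisfies
$$\mathrm{kl}(\sin^2s\,\|\,\sin^2t)\ge-2\ln\cos(s-t)\ge(s-t)^2\qquad(0\le s,t\le\pi/2).$$
For $j\in[N]$, let $z_j$ be the largest $z$ with $a_P(z)<\arcsin\sqrt{j/N}-r$, if one exists. If $a_{\hat P}(z)>a_P(z)+r$ and $F_{\hat P}(z)=j/N$, then $z\le z_j$, so $F_{\hat P}(z_j)\ge j/N$. By Chernoff's bound, this last event has probability at most $e^{-Nr^2}$. Sum over $j$. Deviations in the other direction follow by reversing the order of $[k]$. ∎

Given $\varepsilon,\delta\in(0,1)$, let $\rho\in(0,1/2]$ solve $2\rho\sqrt{n\ln(2/\rho)}=\varepsilon/4$. Let $N_1$ be the least positive integer with $2nN_1e^{-N_1\rho^2/4}\le\delta/4$. Put
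$$T=\lceil32n\ln(4k/\delta)/\varepsilon^2\rceil,\qquad N_2=\lceil32\ln(8T/\delta)/\varepsilon^2\rceil .$$

For a closed convex set $\mathcal K$ of distributions, let $\Pi_{\mathcal K}(P)$ minimise $\mathrm{KL}(\cdot\|P)$ over $\mathcal K$. We use Csiszár's inequality [4]: if this minimum is finite, then $\mathrm{KL}(P'\|\Pi_{\mathcal K}(P))\le\mathrm{KL}(P'\|P)$ for all $P'\in\mathcal K$.

**Algorithm 1:** $\mathit{learn}(\varepsilon,\delta)$

1. Draw $N_1$ samples, and let $\mathcal K_i$ be the $\Delta$-ball of radius $\rho/2$ around the $i$th empirical marginal.
2. Set $Q^1_i=\Pi_{\mathcal K_i}(\text{uniform})$ for every $i$.
3. For $t=1,\dots,T$:
   - Let $h_t$ be the oracle's answer for $Q^t$, and draw a fresh sample $x^t$.
   - For all $i$ and $z$, set $U_{t,i}(z)=\mathbb E_{y\sim Q^t}\exp\big(-\varepsilon h_t(x^t_1,\dots,x^t_{i-1},z,y_{i+1},\dots,y_n)\big)$.
   - Let $P_i^t$ be the distribution proportional to $Q^t_i(z)U_{t,i}(z)$, and set $Q_i^{t+1}=\Pi_{\mathcal K_i}(P_i^t)$.
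4. Draw $N_2$ fresh samples, and return the $h_t$ with the largest average on them.

**Theorem 12.** *For every weakly monotone class and every $\alpha$-oracle, Algorithm 1 returns $h$ with $h(D)\ge\alpha\,\mathrm{Opt}(D)-\varepsilon$ with probability at least $1-\delta$. The number of samples is*
$$O\Big(\frac n{\varepsilon^2}\Big(\log k+\log\frac{2n}\varepsilon\,\log\frac{2n}{\varepsilon\delta}\Big)\Big).$$

*Proof.* The bound on $N_1+T+N_2$ follows from $\rho^{-2}=O(n\log(2n/\varepsilon)/\varepsilon^2)$.

By Lemma 11, $D_i\in\mathcal K_i$ for all $i$, except with probability $\delta/4$. Assume this event. Lemma 10 then gives
$$h_t(Q^t)\ge\alpha\,\mathrm{Opt}(D)-\varepsilon/4\quad\text{for every }t.\tag{6}$$

Let $\lambda_{t,i}(z)=\ln U_{t,i}(z)-\ln\mathbb E_{Q_i^t}U_{t,i}$. By Csiszár's inequality,
$$\mathbb E_{D_i}\lambda_{t,i}=\mathrm{KL}(D_i\|Q_i^t)-\mathrm{KL}(D_i\|P_i^t)\le\mathrm{KL}(D_i\|Q_i^t)-\mathrm{KL}(D_i\|Q_i^{t+1}).$$
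The initial divergence is at most $\ln k$ in each coordinate, so $\sum_{t,i}\mathbb E_{D_i}\lambda_{t,i}\le n\ln k$.

For $i\ge2$ we have $\mathbb E_{Q_i^t}U_{t,i}=U_{t,i-1}(x^t_{i-1})$. The sum over coordinates therefore telescopes, and Hoeffding's lemma gives
$$\sum_i\lambda_{t,i}(x_i^t)=-\varepsilon h_t(x^t)-\ln\mathbb E_{Q^t}e^{-\varepsilon h_t}\ge\varepsilon\big(h_t(Q^t)-h_t(x^t)\big)-\varepsilon^2/8 .$$

Reveal the samples one coordinate at a time. The function $\lambda_{t,i}$ is determined before $x_i^t$ is revealed, and its values lie in an interval of length $\varepsilon$. By the Azuma–Hoeffding inequality, each of the following fails with probability at most $\delta/4$:
$$\sum_{t,i}\big(\lambda_{t,i}(x_i^t)-\mathbb E_{D_i}\lambda_{t,i}\big)\le\varepsilon\sqrt{\tfrac12nT\ln\tfrac4\delta},\qquad\sum_t\big(h_t(x^t)-h_t(D)\big)\le\sqrt{\tfrac12T\ln\tfrac4\delta}.$$
Combining these estimates gives
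$$\frac1T\sum_t\big(h_t(Q^t)-h_t(D)\big)\le\frac{n\ln k}{\varepsilon T}+\frac\varepsilon8+2\sqrt{\frac{n\ln(4/\delta)}{2T}}\le\frac\varepsilon2 .$$
By (6), some $h_t$ has value at least $\alpha\,\mathrm{Opt}(D)-3\varepsilon/4$. Except with probability $\delta/4$, all averages in step 4 are accurate to within $\varepsilon/8$, so that step loses at most $\varepsilon/4$. ∎

Every class has a $(1-\varepsilon)$-oracle. After halving $\varepsilon$, Theorem 12 therefore bounds the sample complexity of every weakly monotone class.

## 5 Approximation oracles

Call a learner *oracle-based* if its output is always the oracle's answer to some query. It may know the oracle completely and query it without limit. Algorithm 1 is oracle-based. We now show that, among such learners, it is optimal up to a constant factor whenever $\log k\ge C\log^2(n/\varepsilon)$.

**Theorem 13.** *Let $n\ge2$, $0<\varepsilon\le1/100$ and $k\ge(n/\varepsilon)^C$. There is a weakly monotone class on $[k]^n$ with a $\frac12$-oracle for which the following holds. Every oracle-based learner that achieves $h(D)\ge\frac12\mathrm{Opt}(D)-\varepsilon$ with probability at least $2/3$, for all product distributions $D$, uses $\Omega(n\log k/\varepsilon^2)$ samples.*

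*Proof.* As before, assume that $n=2b$. Put
$$\theta=b^{-1/2},\qquad\beta=50\varepsilon\theta,\qquad m=\lfloor\ln k/(4\beta^2)\rfloor=\Theta(n\log k/\varepsilon^2).$$

*The instance.* Independently for each $l\in[b]$, choose two uniformly random sequences $u^l$ and $v^l$, each of $m$ distinct elements of $[k]$. Let $D_{2l-1}$ and $D_{2l}$ be uniform on their respective entries. Choose a matrix $G_l\in\{\pm1\}^{k\times k}$ with independent entries, of mean $\beta$ at the positions $(u^l_a,v^l_{a'})$ and of mean zero elsewhere.

For a product distribution $Q$, let $A_i=\{z:Q_i(z)>k^{-1/2}\}$, so that $|A_i|\le\sqrt k$. Define
$$\xi_l(x)=G_l(x_{2l-1},x_{2l})\,\mathbf 1[x_{2l-1}\notin A_{2l-1},\ x_{2l}\notin A_{2l}],$$
$$s_Q(x)=\sin\Big(\theta\sum_l\xi_l(x)\Big),\qquad h_Q(x)=\frac12+\frac{s_Q(Q)-s_Q(x)}4 .$$
The class consists of all $h_Q$ and the constant function $1$. Then $\mathrm{Opt}\equiv1$, and $Q\mapsto h_Q$ is a $\frac12$-oracle. Both depend only on $G=(G_1,\dots,G_b)$.

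Suppose that every $G$ admits a successful oracle-based learner with $N\le m/100$ samples. Run that learner on the random instance, and let $h_Q$ be its output. We show that it fails with probability at least $0.6$, which is a contradiction.

*Two properties of the matrices.* With probability at least $0.9$, the following hold for all $l$ and all $Q$:
$$|\mathbb E_Q\xi_l|\le\beta/100,\qquad|\mathbb E_D\xi_l-\beta p_l|\le\beta/100,\quad\text{where }p_l=\Pr_D[\xi_l\ne0].\tag{7}$$
For the first inequality, note that $G_l$ is obtained from a uniform matrix by resampling $m^2$ entries. Lemma 3(a) with $q=2$ bounds $|\mathbb E_Q\xi_l|$ by $6k^{-1/4}\sqrt{\ln k}+2m^2/k\le\beta/100$, with total failure probability at most $b/k$.

For the second inequality, apply Hoeffding's inequality to each of the $4^m$ subrectangles of each planted block. The failure probability is at most $2b\,4^m\exp(-\beta^2m^2/20000)$. This is below $0.05$ for large $C$, because $\beta^2m\ge(\ln k)/8$ and $m\ge b$.

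*The learner misses most of the support.* Generate the samples through uniform indices in $[m]$. A given index $a$ occurs in coordinate $2l-1$ with probability at most $N/m$. Suppose that it does not occur, and condition on everything except $u^l_a$ and $G_l$. The set $A_{2l-1}$ is then a function of $G_l$.

Compare the true law with a null law under which row $u_a^l$ is left unbiased. Under the null law, $u_a^l$ is independent of $G_l$ and uniform on $k-m+1$ values. It therefore lies in $A_{2l-1}$ with probability at most $2k^{-1/2}$. The likelihood ratio is $\prod_{a'}(1+\beta G_l(u_a^l,v_{a'}^l))$, and its second moment under the null law is $(1+\beta^2)^m\le k^{1/4}$. By Cauchy–Schwarz, the true probability is at most $\sqrt2\,k^{-1/8}$.

The same argument applies to $v^l$. Hence $\mathbb E[1-p_l]\le2(N/m+\sqrt2k^{-1/8})\le0.03$. By Markov's inequality, $\sum_lp_l\ge0.9b$ with probability at least $0.7$. Assume this and (7), which together have probability at least $0.6$.

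*The value of the output.* Under any product distribution, $\mathbb E\,s_Q=\operatorname{Im}\prod_l\zeta_l$, where $\zeta_l=\mathbb E\,e^{\mathrm i\theta\xi_l}$. We have
$$\tfrac12\le\cos\theta\le\operatorname{Re}\zeta_l\le1,\qquad\operatorname{Im}\zeta_l=\sin\theta\cdot\mathbb E\xi_l .$$
It follows that $1\ge\prod_l|\zeta_l|\ge(1-\frac1{2b})^b\ge\frac12$. Moreover, $\arg\zeta_l$ has the sign of $\mathbb E\xi_l$, and its absolute value lies between $\theta|\mathbb E\xi_l|/2$ and $2\theta|\mathbb E\xi_l|$.

Under $Q$, (7) gives $s_Q(Q)\le0.02\,b\theta\beta=\varepsilon$. Under $D$, it gives
$$\theta\beta(p_l/2-0.02)\le\arg\zeta_l\le2.02\,\theta\beta .$$
So $\sum_l\arg\zeta_l$ lies between $21\varepsilon$ and $101\varepsilon<\pi/2$, and
$$s_Q(D)\ge\frac12\cdot\frac2\pi\cdot21\varepsilon>6\varepsilon .$$
Therefore $h_Q(D)<\frac12-\varepsilon$, and the learner fails. ∎

## 6 Discussion

The support-free guarantee for strongly monotone classes does not extend to weakly monotone ones. For fixed $n\ge20$ and fixed $\varepsilon\le1/25$, the worst-case sample complexity under weak monotonicity is $(\log k)^{1-o(1)}$. It thus lies strictly between the constant cost of strong monotonicity and the linear cost of arbitrary classes.

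Some quantitative questions remain. For competing with the exact optimum, our bounds at large $k$ differ by a factor of $\log(n\log k)$, and they do not determine how $\varepsilon$ interacts with $\log k$. Theorem 13 shows that a better upper bound cannot hold for arbitrary approximation oracles. We have not tried to find the smallest dimension in which dependence on $k$ appears. Finally, Theorem 12 concerns samples only: Algorithm 1 uses exact expectations, and we make no claim about its running time.

## References

1. A. Agarwal, R. Ghuge, V. Nagarajan and Z. Zhuo. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427.
2. Z. Chen, Z. Huang, D. Majdi and Z. Yan. Strong revenue (non-)monotonicity of single-parameter auctions. *EC*, 2023.
3. B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 1988.
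4. I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.
5. N. Devanur, Z. Huang and C.-A. Psomas. The sample complexity of auctions with side information. *STOC*, 2016.
6. E. Epstein. A scoring system for probability forecasts of ranked categories. *Journal of Applied Meteorology*, 1969.
7. C. Guo, Z. Huang, Z. G. Tang and X. Zhang. Generalizing complex hypotheses on product distributions: auctions, prophet inequalities, and Pandora's problem. *COLT*, 2021. arXiv:1911.11936.
8. C. Guo, Z. Huang and X. Zhang. Settling the sample complexity of single-parameter revenue maximization. *STOC*, 2019.
9. T. Harada, Y. Kawase and H. Sumita. Beyond monotonicity: stochastic online optimization under semi-bandit feedback. arXiv:2611.02739.
10. M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
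11. T. Hu and R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.
12. R. Kaas and J. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 1980.
13. P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
14. L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
15. Z. Zhuo and V. Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446.
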